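# Locating Change Points in Nonparametric Regression under Dependent Designs and Stationary Errors with Continuous Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract** A piecewise Lipschitz regression function is observed with weakly stationary errors. Bounds on its Lipschitz constant and on the number, sizes and separation of its jumps are given. The design is independent of the errors and puts a positive proportion of its points in every interval; its joint law is otherwise arbitrary. If the error spectrum has no atom at a nonzero frequency, each jump can be confined, with prescribed asymptotic confidence, to an interval containing $O_P(1)$ design points. This holds uniformly over the regression function when the error law is known. When it is unknown, it holds on average over jump locations of bounded intensity. No mixing condition is used, and the autocorrelations need not tend to zero. The spectral condition cannot be weakened. For some errors and designs covered by the theorems, the rate $1/n$ is attainable, while estimators based only on the sorted data converge arbitrarily slowly.

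**Keywords** dependent design; nonparametric regression model; change point; spectral measure; additive energy; rate of convergence.

**MR(2020) Subject Classification** 62G08; 62G15; 62M15

## 1. Introduction

With independent errors, a jump in a smooth regression curve can be located at the rate $1/n$, which is the order of the distance between neighbouring design points [1, 2]. Kernel and wavelet procedures for this problem go back to Müller [3] and Wang [4]. Zhao, Tian and Xia [5] treated an i.i.d. uniform design by sorting the observations and taking their Haar coefficients. They closed by asking what can be done when the data are dependent.

Several kinds of dependence have been studied. For observations taken in their natural order, Ben Hariz, Wylie and Zhang [6] obtained the rate $1/n$ for a change in distribution under polynomially decaying correlations. Wu and Zhou [7] obtained nearly this rate for piecewise smooth trends under geometrically decaying dependence. Khaleghi and Ryabko [8] proved consistency under ergodicity alone. Dependent designs appear in the autoregressive models of Chan [9] and of Cui, Yang and Zhou [10], and in the work of Wishart and Kulik [11] on kinks under long memory. Yang [12] showed that an i.i.d. design can neutralize dependent errors in curve estimation. Grønneberg, Hermansen and Hjort [13] list dependent errors among the remaining tasks for jump regression.

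These rate results rest on quantitative decay of dependence or on a special design. We ask which stationary errors allow a jump to be located to within a bounded number of design points, whatever the dependence in the design. We assume that the design is independent of the errors and fills every interval, and that the curve is piecewise Lipschitz with known bounds. The answer is then that the error spectrum should have no atom away from zero.

- Under this condition the accuracy is attained uniformly over the curve if the error law is known (Theorem 3).
- It is attained without knowledge of the error law or the design law if coverage is averaged over jump locations of bounded intensity (Theorem 4).
- If the condition fails, there are errors with that spectrum, a stationary ergodic design and a class of curves for which even consistent detection is impossible (Theorem 2).
- The times of observation are needed. Procedures that keep only the sorted pairs, as in [5], have no guaranteed rate (Theorem 5).

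There are two difficulties. The errors need satisfy no rate in the law of large numbers, so error probabilities cannot simply be summed over all scales. Also, the design may visit the neighbourhood of a jump at times when the errors are all nearly equal, so local averages need not converge at all. The argument of Blum and Hanson [14] excludes this when the autocorrelations tend to zero, but we do not assume that they do. We meet the first difficulty with a weighted majority vote. We meet the second with linear filters, whose existence follows from the Balog–Szemerédi–Gowers theorem.

Section 2 states the assumptions. Detection is treated in Section 3 and location in Section 4. Section 5 gives the example on sorted data, and Section 6 concludes.

## 2. Model and assumptions

We observe
$$Y_t=f(X_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
where $t$ is the time of observation. Fix an integer $m\ge1$ and constants $0<\delta\le 1/2$ and $L\ge1$. Let $\mathcal F$ be the class of functions
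$$f=g+\sum_{i=1}^q d_i1_{[\theta_i,1]},\qquad 0\le q\le m,$$
where $g$ is $L$-Lipschitz, $\delta\le|d_i|\le L$, and consecutive members of $0<\theta_1<\dots<\theta_q<1$ are at least $\delta$ apart. The hypotheses are $H_0:q=0$ and $H_1(m):1\le q\le m$.

Write $\mathbb T=\mathbb R/\mathbb Z$. Our assumptions are:

(A) $(\varepsilon_t)_{t\in\mathbb Z}$ has mean zero and covariance $E\varepsilon_t\varepsilon_{t+h}=r(h)=\int_{\mathbb T}e^{2\pi ih\lambda}\,d\sigma(\lambda)$, where $\sigma$ is a finite measure.

(B) $\sigma$ has no atom in $\mathbb T\setminus\{0\}$.

(C) The vector $(X_1,\dots,X_n)\in[0,1]^n$ is independent of $(\varepsilon_t)$. Its law may change with $n$.

(D) For each interval $I\subset[0,1]$ of positive length, $n/\#\{t:X_t\in I\}=O_P(1)$.

Condition (D) holds for every stationary ergodic design whose marginal has support $[0,1]$. It also holds for the grid $1/n,\dots,1$ visited in any fixed or random order.

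Our decisions about jumps will not change when a constant is added to all $Y_t$. An atom of $\sigma$ at zero contributes a random constant to the errors, namely the $L^2$ limit of their means. We subtract it, and so **assume in the proofs of the positive results that $\sigma$ has no atoms**.

Let $R_t$ be the rank of $X_t$, with ties broken by time. Put $X_{(0)}=0$, $X_{(n+1)}=1$ and $\tau(\theta)=\#\{t:X_t<\theta\}$. For $f,f'\in\mathcal F$ put
$$D(f,f')=\|g-g'\|_\infty+\sum_i\big(|d_i-d_i'|+|\theta_i-\theta_i'|\big)$$
if $q=q'$, and $D(f,f')=\infty$ otherwise.

For a sequence $w$ write $\widetilde w(\lambda)=\sum_tw_te^{2\pi it\lambda}$. A *filter* is a real, finitely supported sequence. It satisfies $\operatorname{Var}\langle w,\varepsilon\rangle=\int|\widetilde w|^2d\sigma$. Integrals without a stated measure are Lebesgue integrals over $\mathbb T$. Intervals of times or ranks consist of integers.

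## 3. Detection of change points

By Wiener's lemma and the Cauchy–Schwarz inequality, an atomless $\sigma$ satisfies
$$v(N):=N^{-1}\sum_{|h|<N}|r(h)|\longrightarrow0.$$
If $B$ lies in an interval of $N$ integers, then
$$E\Big(\sum_{t\in B}\varepsilon_t\Big)^2\le|B|\,Nv(N).\tag{1}$$

**Lemma 1** *Under (A) and (C), with $\sigma$ atomless,*
$$\Xi_n:=n^{-1}\max_j\Big|\sum_{t:R_t\le j}\varepsilon_t\Big|\longrightarrow0\quad\text{in mean.}$$

**Proof** Condition on the design and split the ranks into $k$ consecutive groups of size at most $\lceil n/k\rceil$. Apply (1) to the complete groups and the Cauchy–Schwarz inequality to the incomplete one. This gives
$$E\Xi_n\le k\sqrt{v(n)}+\sqrt{r(0)\lceil n/k\rceil/n}.$$
Let $n\to\infty$ and then $k\to\infty$. $\square$

Let $\hat f\in\mathcal F$ minimize $n^{-1}\sum_t(Y_t-f(X_t))^2$ to within $1/n$. Choose it measurably and equivariantly under addition of constants. Its parameters are denoted by $\hat g,\hat q,\hat d_i,\hat\theta_i$.

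**Theorem 1** *Under (A)–(D), with $\sigma\{0\}=0$, for every $\zeta>0$,*
$$\sup_{f\in\mathcal F}P_f\{D(\hat f,f)>\zeta\}\longrightarrow0.$$
*Consequently, under (A)–(D), the test that rejects $H_0$ when $\hat q\ge1$ is uniformly consistent.*

**Proof** Put $h=\hat f-f$, $\|h\|_n^2=n^{-1}\sum_th(X_t)^2$ and $V=2L(m+1)$. The total variation of $h$ is at most $V$, and $\|h\|_\infty\le\|h\|_n+V$. The definition of $\hat f$ and summation by parts give
$$\|h\|_n^2\le2(\|h\|_n+2V)\Xi_n+1/n.$$
Thus $\|h\|_n\to0$ in probability, uniformly in $f$. Fix $j$ and divide $[0,1]$ into $j$ equal intervals. By (D), with probability tending to one uniformly in $f$, each of them contains a point where $|h|\le1/j$.

For large $j$ this property forces $D\le\zeta$. Otherwise take counterexamples $(f_j,f_j')$ with $j\to\infty$, and subtract $f_j(0)$ from both functions. By the Arzelà–Ascoli theorem there is a subsequence along which both numbers of jumps are constant and all parameters converge. The two limits belong to $\mathcal F$ and agree outside a finite set. They therefore have the same parameters, which contradicts $D(f_j,f_j')>\zeta$. $\square$

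**Theorem 2** *Suppose that the errors are Gaussian and that $\sigma$ has an atom at some $\lambda\ne0$. There are constants $m,\delta,L$, a function $f_1\in\mathcal F$ with a jump, and a stationary ergodic design with uniform marginal satisfying (C), such that no test of $f=0$ against $f=f_1$ is consistent.*

**Proof** If $\lambda$ is irrational, let $U$ be uniform on $[0,1]$ and let $y_t$ be the fractional part of $\lambda t+U$. Put $X_t=y_t$ if $y_t<1/2$, and $X_t=3/2-y_t$ otherwise. Let $f_1(x)=\cos2\pi x$ for $x<1/2$, and $f_1(x)=-\cos2\pi x$ otherwise.

If $\lambda$ has denominator $p\ge2$ in lowest terms, let $U$ be uniform on $\{0,1/p,\dots,(p-1)/p\}$ and define $y_t$ as before. Put $X_t=y_t+V_t/p$, with $V_t$ independent and uniform on $[0,1]$. Let $f_1(x)=\cos(2\pi\lfloor px\rfloor/p)$, extended by continuity at $1$.

In both cases $f_1(X_t)=\cos2\pi(\lambda t+U)$. The errors have an independent component $c(\xi_1\cos2\pi\lambda t+\xi_2\sin2\pi\lambda t)$, where $c>0$ and $\xi_1,\xi_2$ are independent standard normal variables. Given $U$ and the design, adding $f_1$ translates $(\xi_1,\xi_2)$ by a vector of length $1/c$. The two error probabilities of any test therefore sum to at least $2\Phi(-1/(2c))$, where $\Phi$ is the standard normal distribution function. $\square$

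## 4. Estimation of change points

### 4.1 Filters for sets on which averaging fails

Fix $\rho>0$. Call a finite set $B\subset\mathbb Z$ *thin* if the mean of the errors over each nonempty subset of $B$ has variance greater than $\rho$. Subsets and translates of thin sets are thin. By (1), a thin set satisfies
$$|B\cap I|\le Nv(N)/\rho\quad\text{for every interval $I$ of $N$ integers.}\tag{2}$$

We use two results from additive combinatorics; see [15, Chapters 2 and 6]. Here $kA$ denotes the $k$-fold sumset of $A$.

*Balog–Szemerédi–Gowers theorem.* For every $M\ge1$ there is an integer $Q$ with the following property. If a nonempty finite set $B\subset\mathbb Z$ satisfies $\int|\widetilde{1_B}|^4\ge|B|^3/M$, then some $A\subset B$ has $|A|\ge|B|/Q$ and $|A-A|\le Q|A|$.

*Plünnecke–Ruzsa inequality.* If $|A-A|\le Q|A|$, then $|kA-lA|\le Q^{k+l}|A|$.

**Lemma 2** *Let $\sigma$ be atomless. Given $\rho>0$, $M\ge1$ and integers $N_1,N_2,\dots$, there is $a_0$ such that the following holds. Every nonempty thin set $B$ with $\int|\widetilde{1_B}|^4\ge|B|^3/M$ has, for some $a\le a_0$, a subset of at least $|B|/a$ points whose mutual distances exceed $N_a$.*

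**Proof** Suppose that $B_j$ is a counterexample for $a_0=j$. Choose $A_j\subset B_j$ by the Balog–Szemerédi–Gowers theorem, and put $D_j=2A_j-2A_j$. Pass to a subsequence along which the membership of each integer in $D_j$ is eventually constant. Let $\Lambda$ be the limit set. It is symmetric and contains zero.

Suppose first that $\Lambda\subset[-b,b]$ for an integer $b$, and put $a=Q(b+1)$. For large $j$, no difference of two points of $A_j$ lies in $(b,N_a]$. Some residue class modulo $b+1$ contains at least $|B_j|/a$ points of $A_j$. Their mutual distances exceed $b$, and hence exceed $N_a$. This contradicts the choice of $B_j$.

Suppose next that $\Lambda$ is infinite. Choose a maximal set $F\subset\Lambda+\Lambda$ in which no two distinct elements differ by an element of $\Lambda$. For any finite $F'\subset F$ and large $j$, the sets $x+A_j$, $x\in F'$, are disjoint subsets of $5A_j-4A_j$. Thus $|F|\le Q^9$. By maximality,
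$$\Lambda+\Lambda\subset F+\Lambda.$$

Such a set has bounded gaps; this is an elementary case of the results on approximate subgroups in [16]. Indeed, choose $b\in\Lambda$ with $b>\max_{y\in F}|y|$. For each $x\in\Lambda$, some $x+b-y$ with $y\in F$ belongs to $\Lambda$, and this point lies in $(x,x+2b)$.

It follows that, for fixed $N$ and large $j$, we have $[0,N)\subset D_j+[0,2b)$. Hence
$$|A_j+[0,N)|\le2b\,|3A_j-2A_j|\le2bQ^5|A_j|.$$
By (2), an integer has at most $Nv(N)/\rho$ representations in the sumset on the left. That sumset therefore has at least $\rho|A_j|/v(N)$ elements. For large $N$ the two bounds contradict each other. $\square$

Let $\sigma_s$ be the singular part of $\sigma$. The next lemma corrects an average over a thin set so that this part of the noise is almost removed. The point is that the bounds have a small sum over all dyadic sizes.

**Lemma 3** *Let $\sigma$ be atomless, $\rho>0$ and $0<\gamma<1$. There are a power of two $T$ and numbers $p_k\ge0$, $k=1,2,4,\dots,T$, with $\sum_kp_k\le\rho$, such that the following holds. Every thin $B\subset[1,T]$ with $|B|=k$ has a filter $w=u+z$, where $u$ is the uniform probability vector on a subset of $B$, and*
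$$\operatorname{supp}z\subset(-T,2T],\qquad \|z\|_2\le\gamma/\sqrt k,\qquad \int|\widetilde w|^2d\sigma_s\le p_k.$$

**Proof** *Choice of constants.* Take $M\ge\max\{1,8r(0)/(\gamma^4\rho)\}$. For each integer $a\ge1$ put $\eta_a=\rho\gamma^22^{-a}/(24a)$. Choose a symmetric compact set $F_a$ of Lebesgue measure zero with $\sigma_s(F_a^c)\le\eta_a$.

Choose an even trigonometric polynomial $P_a\ge0$ with $P_a>1$ on $F_a$ and $\int P_a\le\gamma^2/(2a)$. A Fejér mean of a nonnegative even continuous function that equals $2$ on $F_a$ and has small integral will do. Put $O_a=\{P_a>1\}$ and $N_a=\deg P_a$, and take $a_0$ from Lemma 2. None of these choices depends on $T$.

Let $\chi=T^{-1}1_{(-T,T]}*1_{[1,T]}$. Then $0\le\chi\le1$, $\chi=1$ on $[1,T]$, and $\chi$ is supported in $(-T,2T]$. Moreover
$$\int|\widetilde\chi|\le\sqrt2,\qquad |\widetilde\chi(\lambda)|\le\frac1{T\sin^2\pi\lambda}.$$
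Put $\varphi=\sqrt2\,|\widetilde\chi|*\sigma_s$ and $\varphi_a=\varphi1_{O_a^c}$. These functions are even, and $\int\varphi\le2r(0)$. Since $F_a$ is a compact subset of the open set $O_a$, we can fix $T$ so large that $\int\varphi_a\le3\eta_a$ for all $a\le a_0$.

For an integrable $\psi\ge0$ let $\psi^*(x)=\inf\{y\ge0:|\{\psi>y\}|\le x\}$ be its decreasing rearrangement. Integrating $\psi^*$ over the intervals $(x/(2k),x/k]$ gives
$$\sum_{k=1,2,4,\dots}k^{-1}\psi^*(x/k)\le\frac2x\int\psi.\tag{3}$$

*Form of the filter.* Given a probability vector $u$ on $B$ and a symmetric set $E\subset\mathbb T$, define a real $y\in\ell^2$ by $\widetilde y=\widetilde u1_{E^c}$. Put $w=\chi y$, so that $z=\chi(y-u)$. By the Cauchy–Schwarz inequality, $|\widetilde w|^2\le\sqrt2\,|\widetilde\chi|*|\widetilde y|^2$. Hence
$$\|z\|_2^2\le\int_E|\widetilde u|^2,\qquad \int|\widetilde w|^2d\sigma_s\le\int_{E^c}|\widetilde u|^2\varphi\le\|u\|_2^2\sup_{E^c}\varphi.\tag{4}$$

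*Case 1: $\int|\widetilde{1_B}|^4<k^3/M$.* Take $u=1_B/k$ and $E=\{\varphi>\varphi^*(\gamma^4M/k)\}$. Then
$$\int_E|\widetilde u|^2\le(\gamma^4M/k)^{1/2}(Mk)^{-1/2}=\gamma^2/k.$$
The last term in (4) is at most $k^{-1}\varphi^*(\gamma^4M/k)$.

*Case 2: $\int|\widetilde{1_B}|^4\ge k^3/M$.* Let $u$ be uniform on the subset supplied by Lemma 2, with its index $a\le a_0$. Then $\|u\|_2^2\le a/k$. The points of this subset are more than $\deg P_a$ apart, so
$$\int_{O_a}|\widetilde u|^2\le\int P_a|\widetilde u|^2=\|u\|_2^2\int P_a\le\frac{\gamma^2}{2k}.$$
Take $E=O_a\cup\{\varphi_a>\varphi_a^*(\gamma^2/(2k))\}$. Since $|\widetilde u|\le1$, we again have $\int_E|\widetilde u|^2\le\gamma^2/k$. The last term in (4) is at most $(a/k)\varphi_a^*(\gamma^2/(2k))$.

We may therefore take
$$p_k=\frac1k\varphi^*\Big(\frac{\gamma^4M}k\Big)+\sum_{a\le a_0}\frac ak\varphi_a^*\Big(\frac{\gamma^2}{2k}\Big).$$
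By (3),
$$\sum_kp_k\le\frac{4r(0)}{\gamma^4M}+\sum_{a\ge1}\frac{12a\eta_a}{\gamma^2}\le\rho.\qquad\square$$

### 4.2 The search

We cut time into windows of fixed length. Each round of the search reduces the number of observations per window whose side of a jump is still in doubt. The number of rounds therefore does not grow with $n$.

**Schemes.** Put $\gamma=\delta/(80L\sqrt m)$. A *scheme* consists of the following objects.

1. A length $T=2^{s-1}$, and a family $\mathcal T$ of subsets of $[1,T]$ that contains $\emptyset$ and is closed under taking subsets.
2. For each $B\subset[1,T]$ outside $\mathcal T$, a probability vector $w_B=u_B$ on $B$. Here we set $z_B=0$.
3. For each $B\in\mathcal T$ of size $k\in\{1,2,4,\dots,T\}$, a filter $w_B=u_B+z_B$. Here $u_B$ is a probability vector on $B$, $\operatorname{supp}z_B\subset(-T,2T]$, and $\|z_B\|_2\le\gamma/\sqrt k$.
4. Positive integers $G_0,\dots,G_s$ with $G_j\ge336\,mLHG_{j-1}/\delta$, where $H=1+\max_B\|z_B\|_1$.

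All entries of $u_B$ and $z_B$ are required to be rational, so there are countably many schemes. Write $k_j=2^{s-j}$ for $1\le j\le s$.

**Cells.** The windows are $W_l=lT+[1,T]$. Call $W_l$ *inner* if it and both its neighbours lie in $[1,n]$. At most three other windows meet $[1,n]$. The *trace* in $W_l$ of a set $C$ of times is $(C\cap W_l)-lT$.

In round $0$, an inner window is *rich* for $C$ if the trace is not in $\mathcal T$. In round $j\ge1$, it is rich if the trace contains a member of $\mathcal T$ of size $k_j$. Let $B_l$ be the trace in the first case, and the lexicographically first such member in the second.

For each round $j$, read all the observations in order of rank. Close a cell, and start a new one, as soon as the current cell has $G_j$ rich windows. This gives complete cells $C_1,\dots,C_N$ and a remainder $C_{N+1}$, which may be empty. Let $(n_{c-1},n_c]$ be the ranks in $C_c$, with $n_{-1}=n_0=0$ and $n_{N+1}=n$. A complete cell $C$ receives the filter
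$$w_C=G_j^{-1}\sum_{l\ \mathrm{rich}}w_{B_l}(\,\cdot-lT).$$
It is supported in $[1,n]$, and $\|w_C\|_1\le H$.

**Weights.** Let $\nu$ be a probability vector on $\{0,\dots,n\}$. In a given round, put $c(\tau)=1+\#\{1\le c\le N:n_c\le\tau\}$. Give the complete cell $C_c$ the weight
$$\mu_{C_c}=\nu\{\tau:|c(\tau)-c|=1\}+1/N.$$
The weights of one round sum to at most $3$. Cells, filters and weights depend only on the scheme, the ranks and $\nu$.

**The rounds.** For $i\le\hat q$, start with $a_i=\tau(\hat\theta_i-\delta/3)$ and $b_i=\tau(\hat\theta_i+\delta/3)$. Write $J_i=\{t:a_i<R_t\le b_i\}$. These sets are disjoint. In each round $j=0,\dots,s$, compute
$$Z_t=Y_t-\hat g(X_t)-\sum_i\hat d_i1\{R_t>b_i\}.$$
For each $i$, every complete cell $C$ casts a vote.

- If $C\subset J_i$, it votes $+1$ when $\operatorname{sign}(\hat d_i)\langle w_C,Z\rangle>\delta/2$, and $-1$ otherwise.
- If $C\not\subset J_i$, it votes $-1$ when it contains a rank at most $a_i$, and $+1$ otherwise.

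Let $\hat c\in\{0,\dots,N\}$ minimize the weighted sum of the votes of $C_1,\dots,C_{\hat c}$. At the end of the round, replace $a_i$ by $\max(a_i,n_{\hat c-1})$ and $b_i$ by $\min(b_i,n_{\hat c+1})$. After the last round, report
$$\hat I_i=(X_{(a_i)},X_{(b_i+1)}].$$

**Bad positions.** Call a complete cell *noisy* if $|\langle w_C,\varepsilon\rangle|>\delta/4$. Call a nonempty run of consecutive complete cells noisy if noisy cells carry at least half its weight. Let $\mathcal B$ be the set of $\tau$ for which, in some round, a noisy run starts at $c(\tau)+1$ or ends at $c(\tau)-1$. This set does not depend on $f$. Finally put
$$\mathcal E(y)=4\sum_{j=0}^s\ \sum_{C\ \text{complete in round }j}\mu_C\min\{1,16\langle w_C,y\rangle^2/\delta^2\}.$$

**Lemma 4** *For every scheme and every $\nu$:*

1) *Each $\hat I_i$ has at most $7TG_s$ design points in its interior.*

2) *If $D(\hat f,f)\le\delta/(16H)$ and no $\tau(\theta_i)$ belongs to $\mathcal B$, then $\theta_i\in\hat I_i$ for all $i$.*

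3) $\nu(\mathcal B)\le\mathcal E(\varepsilon)$.

**Proof** 1) After round $j\ge1$, the set $J_i$ is covered by two cells of round $0$, and also by two cells of round $j$. Exclude the windows that are not inner or are rich for one of these four cells. At most $4G_j+3\le7G_j$ windows meeting $[1,n]$ are excluded.

In any other window, consider the intersection of one of the cells of round $0$ with one of the cells of round $j$. Its trace belongs to $\mathcal T$, because the window is not rich for the first cell. It then has fewer than $k_j$ points, because the window is not rich for the second. Thus
$$|J_i\cap W_l|\le4(k_j-1)\quad\text{for all but at most $7G_j$ windows.}\tag{5}$$
Since $k_s=1$, the assertion follows.

2) Put $\tau_i=\tau(\theta_i)$. We show by induction that $a_i\le\tau_i\le b_i$ for all $i$. This is true at the start. If it is true before round $j$, then
$$Z_t=S_t+\varepsilon_t+e_t,\qquad S_t=\sum_id_i1\{\tau_i<R_t\le b_i\},\qquad |e_t|\le\frac\delta{16H}.$$
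The sequence $S$ is supported in $\bigcup_iJ_i$ and is bounded by $L$.

Consider a complete cell $C_c\subset J_i$. On this cell $S=0$ if $c<c(\tau_i)$, and $S=d_i$ if $c>c(\tau_i)$. The vectors $u_{B_l}$ contribute exactly this value to $\langle w_{C_c},S\rangle$.

The vectors $z_{B_l}$ vanish in round $0$. Before round $j\ge1$, all but at most $7mG_{j-1}$ windows contain at most $8mk_j$ points of $\bigcup_iJ_i$. This follows from (5) for $j\ge2$, and from $k_1=T$ for $j=1$. Each translate of $z_{B_l}$ is supported in three consecutive windows. The total contribution of these vectors is therefore at most
$$L\sqrt{24mk_j}\,\frac\gamma{\sqrt{k_j}}+\frac{21mG_{j-1}LH}{G_j}\le\frac\delta8$$
in absolute value.

If the cell is not noisy, its filter output thus differs from $0$ or $d_i$, as appropriate, by at most $\delta/8+\delta/4+\delta/16<\delta/2$. Also $\hat d_i$ has the sign of $d_i$. So the cell votes $-1$ if $c<c(\tau_i)$ and $+1$ if $c>c(\tau_i)$. Cells not contained in $J_i$ obey the same rule by the induction hypothesis.

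Since $\tau_i\notin\mathcal B$, every run starting at $c(\tau_i)+1$ has a positive weighted vote, and every run ending at $c(\tau_i)-1$ has a negative one. Hence $\hat c\in\{c(\tau_i)-1,c(\tau_i)\}$, and so $n_{\hat c-1}\le\tau_i\le n_{\hat c+1}$. This completes the induction. The final inequalities $a_i\le\tau_i\le b_i$ say that $\theta_i\in\hat I_i$.

3) We use the covering argument of the one-sided Hardy–Littlewood inequality. Fix a round. Choose a noisy run with the leftmost starting cell, then one with the leftmost starting cell beyond that run, and so on. The chosen runs are disjoint and cover all starting cells of noisy runs. These starting cells therefore have total weight at most twice that of the noisy cells. The same is true of the ending cells.

Since $\nu\{\tau:c(\tau)=c\pm1\}\le\mu_{C_c}$, this round contributes at most $4\sum_{C\text{ noisy}}\mu_C$ to $\nu(\mathcal B)$. Sum over the rounds. $\square$

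**Lemma 5** *Under (A), with $\sigma$ atomless, for every $\beta>0$ there is a scheme such that $E\,\mathcal E(\varepsilon)\le\beta$ for all $n$, all fixed rank orders and all fixed $\nu$.*

**Proof** Put $\rho=\beta\delta^2/768$ and apply Lemma 3 with $\gamma/2$ in place of $\gamma$. Let $\mathcal T$ consist of the thin subsets of $[1,T]$. Perturb the finitely many filters of that lemma to have rational entries. We can keep $\|z_B\|_2\le\gamma/\sqrt k$, with new bounds $p_k$ satisfying $\sum_kp_k\le2\rho$. For $B\notin\mathcal T$, let $w_B$ be uniform on a subset over which the mean error has variance at most $\rho$.

By the triangle inequality, every cell filter of round $0$ has variance at most $\rho$. Likewise, in round $j\ge1$,
$$\int|\widetilde{w_C}|^2d\sigma_s\le p_{k_j}.$$

Let $\sigma'$ be the density of the absolutely continuous part of $\sigma$. Each time lies in at most three of the supports that make up $w_C$, so $\|w_C\|_2^2\le3H^2/G_0$. Also $|\widetilde{w_C}|\le H$. For every $y>0$,
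$$\int|\widetilde{w_C}|^2\sigma'\le\frac{3yH^2}{G_0}+H^2\int_{\{\sigma'>y\}}\sigma'.$$
Choose $y$ and then $G_0$ to make this at most $\rho/s$, and choose the other $G_j$ as required.

The variance bounds of the rounds now sum to at most $4\rho$. Hence $E\,\mathcal E(\varepsilon)\le4\cdot3\cdot16\delta^{-2}\cdot4\rho=\beta$. $\square$

### 4.3 Confidence bounds and rate of convergence

**Theorem 3** *Assume (A) and (B), and let $0<\beta<1$. There are a constant $K=K(\beta,\sigma,m,\delta,L)$ and randomized intervals $\hat I_1,\dots,\hat I_{\hat q}$, constructed from the data and the law of the errors, each with at most $K$ design points in its interior. For every design satisfying (C) and (D),*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}P_f\{\hat q=q,\ \theta_i\in\hat I_i\text{ for all }i\}\ge1-\beta.$$
*For each such error law and design there are also point estimators $\check\theta_i$ for which the number of design points strictly between $\check\theta_i$ and $\theta_i$ is $O_P(1)$, uniformly over $\mathcal F$.*

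**Proof** Take the scheme of Lemma 5 for $\beta/(2m)$. Fix the rank order, and let $p(\nu,\tau)$ be the probability that $\tau\in\mathcal B$ when the weights are formed from $\nu$. Lemmas 4 and 5 give
$$\sum_\tau\nu_\tau\,p(\nu,\tau)\le\beta/(2m)\quad\text{for every }\nu.\tag{6}$$

We claim that the convex hull of the vectors $p(\nu,\cdot)$ meets the open convex set $\{y:\max_\tau y_\tau<\beta/m\}$. Otherwise a separating hyperplane gives a probability vector $\nu'$ with $\sum_\tau\nu'_\tau p(\nu,\tau)\ge\beta/m$ for every $\nu$. Taking $\nu=\nu'$ contradicts (6).

There is thus a finite mixture of vectors $\nu$ under which every $\tau$ belongs to $\mathcal B$ with probability below $\beta/m$. It depends only on the rank order, the scheme and the error law. Draw $\nu$ from it, independently of the errors, and run the search. By Lemma 4 the probability of failure is at most
$$\beta+P_f\{D(\hat f,f)>\delta/(16H)\}.$$
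Theorem 1 proves the first assertion, with $K=7TG_s$.

For the second, construct intervals $\hat I_i^{(l)}$ at the levels $\beta=2^{-l}$, with constants $K_l$ and $H_l$. Let $l_n\to\infty$ so slowly that
$$\sup_fP_f\Big\{D(\hat f,f)>\min_{l\le l_n}\delta/(16H_l)\Big\}\to0.$$
Choose $\check\theta_i$ in $\bigcap_{l=j}^{l_n}\hat I_i^{(l)}$ for the least $j$ that makes this set nonempty, and put $\check\theta_i=\hat\theta_i$ if there is no such $j$.

Fix $j_0$. With probability at least $1-2^{1-j_0}-o(1)$, uniformly in $f$, we have $\hat q=q$ and all intervals with $j_0\le l\le l_n$ cover their jumps. On this event both $\check\theta_i$ and $\theta_i$ belong to $\hat I_i^{(j_0)}$. At most $K_{j_0}$ design points then lie strictly between them. $\square$

**Remark 1** Two jump locations between the same pair of neighbouring design points give identical data, even without noise. For the grid $1/n,\dots,1$, visited in any order independent of the errors, Theorem 3 therefore shows that the minimax rate in probability is exactly $1/n$.

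The quantity $\mathcal E(\varepsilon)$ can be estimated from the residuals. This allows the data to select the scheme.

**Theorem 4** *Let $0<\beta<1$ and $\kappa>0$. There is a randomized procedure, depending only on the data and on $\beta,\kappa,m,\delta,L$, with the following property. Assume (A)–(D). Let $f\in\mathcal F$ be random, independent of the design and the errors, with*
$$E\,\#\{i:\theta_i\in A\}\le\kappa|A|\quad\text{for all Borel sets }A\subset[0,1].\tag{7}$$
*Then*
$$\liminf_{n\to\infty}P\{\hat q=q,\ \theta_i\in\hat I_i\text{ for all }i\}\ge1-\beta,$$
*and the number of design points in the interiors of the $\hat I_i$ is $O_P(1)$.*

**Proof** Take $\nu_\tau=X_{(\tau+1)}-X_{(\tau)}$. Enumerate all schemes by $\alpha=1,2,\dots$, and write $\mathcal E_\alpha$ and $\mathcal B_\alpha$ accordingly. Draw an independent $U$, uniform on $(\beta/(2\kappa),\beta/\kappa)$. Put $\hat\varepsilon_t=Y_t-\hat f(X_t)$. Let $\hat\alpha$ be the least $\alpha\le n$ with $\mathcal E_\alpha(\hat\varepsilon)<U$, or $1$ if there is none. The procedure is the search with scheme $\hat\alpha$.

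Let $\alpha^*$ be the least $\alpha$ with $\mathcal E_\alpha(\varepsilon)<U$, or $\infty$ if there is none. For any $\eta>0$, Lemma 5 supplies a fixed $\alpha$ with $E\,\mathcal E_\alpha(\varepsilon)\le\eta\beta/(2\kappa)$. By Markov's inequality, $P\{\alpha^*>\alpha\}\le\eta$. Thus $\alpha^*=O_P(1)$.

Now fix a scheme $\alpha$ and $\zeta>0$. If $D(\hat f,f)\le\zeta$, then $|\hat\varepsilon_t-\varepsilon_t|\le\zeta$ unless $X_t$ is within $\zeta$ of a jump. A cell filter has at most $3TG_s$ nonzero entries. Given the design, (7) shows that it involves such a time with probability at most $6TG_s\kappa\zeta$. The function $\min\{1,16x^2/\delta^2\}$ has Lipschitz constant $8/\delta$. By Theorem 1,
$$\limsup_nE|\mathcal E_\alpha(\hat\varepsilon)-\mathcal E_\alpha(\varepsilon)|\le12(s+1)\big(8H/\delta+6TG_s\kappa\big)\zeta.$$
Since $\zeta$ is arbitrary, the left side is zero. As $U$ is independent and has a bounded density, the probability that it falls between the two values tends to zero. Together with the tightness of $\alpha^*$, this gives $P\{\hat\alpha\ne\alpha^*\}\to0$. The assertion about the number of design points now follows from Lemma 4.

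On $\{\alpha^*<\infty\}$, the set $\{\theta:\tau(\theta)\in\mathcal B_{\alpha^*}\}$ has Lebesgue measure
$$\nu(\mathcal B_{\alpha^*})\le\mathcal E_{\alpha^*}(\varepsilon)<\beta/\kappa.$$
This set is independent of $f$. By (7), it contains a jump with probability at most $\beta$. By Theorem 1 and the tightness of $\alpha^*$, the condition on $D(\hat f,f)$ in Lemma 4 holds for scheme $\alpha^*$ with probability tending to one. That lemma gives the coverage. $\square$

**Remark 2** In Theorem 4, suppose that the design spacing containing each jump is $O_P(1/n)$. Then the intervals that cover their jumps have length $O_P(1/n)$. Indeed, at most $n/C'$ spacings exceed $C'/n$. The spacings of length at most $C/n$ that lie within $K$ places of one of these have total length at most $(2K+1)C/C'$. Apply (7), choosing first $C$ and $K$ and then $C'$ large.

## 5. An example: sorting the data loses the rate

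The search uses the time at which each observation was made. Wavelet coefficients of the sorted responses, kernel estimators and least squares all depend only on the unordered collection of pairs $(X_t,Y_t)$. The following example applies to every procedure of that kind.

**Theorem 5** *Let $m\ge2$, $L\ge2$ and $\delta\le1/4$, and let $\eta_n\to0$ be any positive sequence. There are strictly stationary errors with values $\pm1$, and designs that are random permutations of $1/n,\dots,1$, satisfying (A)–(D), with the following property. Every estimator $\bar\theta_1$ based on the unordered pairs, even if it knows both laws, satisfies*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F,\ q=2}P_f\{|\bar\theta_1-\theta_1|>\eta_n\}>0.$$

**Proof** Put $N_1=8$. Given $N_j$, choose a multiple $n_j$ of $N_j$ with $\eta_{n_j}<1/(2N_j)$, and put $N_{j+1}=n_j^3$. Let $\lambda=\sum_jb_j/N_j$, where the $b_j$ are independent fair bits. The law of $\lambda$ has no atoms.

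Let $(\xi_t)$ be a centred stationary Gaussian sequence with covariance $r_\xi(h)=E\cos2\pi h\lambda$, and put $\varepsilon_t=\operatorname{sign}\xi_t$. Then $r=(2/\pi)\arcsin r_\xi$, so $|r|\le|r_\xi|$. Wiener's lemma gives (B).

Fix $n=n_j$ and $N=N_j$. If $0<h\le n$ is a multiple of $N$, then $h\lambda$ is within $2/n^2$ of an integer. Hence
$$P\{\varepsilon_{t+h}\ne\varepsilon_t\}=\pi^{-1}\arccos r_\xi(h)\le4/n^2.$$
Let $T_1$ and $T_2$ be the sets of times in $[1,n]$ congruent to $1$ and $2$ modulo $N$. Let $A$ be the event that $\varepsilon=-1$ on $T_1$ and $\varepsilon=1$ on $T_2$. Then $P(A)\ge c_0-4/n$, where $c_0=P\{\xi_1<0<\xi_2\}>0$.

Each of the intervals $I_1=[1/4,1/4+1/N)$ and $I_2=[1/2,1/2+1/N)$ contains $n/N$ grid points. Toss an independent fair coin. On heads, visit the grid points of $I_1$ at the times $T_1$ and those of $I_2$ at the times $T_2$. On tails, exchange $T_1$ and $T_2$. Visit the remaining grid points in a fixed order. For sample sizes other than the $n_j$, take $X_t=t/n$.

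Compare
$$f=2\cdot1_{[1/4,\,1/2)},\qquad f'=2\cdot1_{[1/4+1/N,\,1/2+1/N)}.$$
On $A$, the function $f$ with heads and the function $f'$ with tails both give the response $1$ throughout $I_1\cup I_2$. They also give equal responses elsewhere. The unordered pairs are therefore identical, while the two values of $\theta_1$ differ by more than $2\eta_n$. The two error probabilities sum to at least $P(A)/2$. $\square$

For these same errors and designs, Theorem 3 gives the rate $1/n$ uniformly over $\mathcal F$.

## 6. Conclusions

Under the design conditions (C) and (D), the spectrum of weakly stationary errors decides between two outcomes. If it has no atom at a nonzero frequency, the jumps of a function in $\mathcal F$ can be located to within $O_P(1)$ design points under every design. If it has such an atom, there are Gaussian errors with that spectrum, a design and a class $\mathcal F$ for which jumps cannot be consistently detected. This answers the question of Zhao, Tian and Xia [5] for stationary errors independent of the design. It also shows that their first step, reducing the data to the sorted pairs, must be given up at this level of generality.

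The results have three limitations. The constant $K$ comes from a compactness argument, and the procedures are not designed for fast computation. Independence between the design and the errors excludes autoregressive feedback. Finally, Theorem 3 uses the error law, while Theorem 4 averages over the jump locations. We have not determined whether one procedure can dispense with both.
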